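# NECESSARY AND SUFFICIENT CONVERGENCE CONDITIONS OF ORTHOMIN(k) METHODS FOR WEIGHTED LEAST SQUARES PROBLEMS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For matrices, Zhang and Oyanagi characterized the convergence of Orthomin(k) with a mapping matrix $B$ by two conditions on $AB$, neither of which involves the number $k$ of stored directions. We treat bounded operators in Hilbert space, without assuming a closed range. The two conditions then characterize weak convergence of the residuals, but convergence in norm depends on $k$. For $k=0$ it holds for all data if and only if, in addition, an associated semigroup is strongly stable. For $1\le k<\infty$, under the two conditions, a compact convex enclosure of the numerical range, symmetric about the real axis, guarantees it if and only if the enclosure avoids the origin or is real. In particular, there are a compact $A$ and a mapping $B=DA^T$, with $D$ arbitrarily close to $I$, for which $k=0$ and $k=\infty$ always converge while every other $k$ fails on some consistent problem.

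*Key words and phrases:* Orthomin method, least squares with weight, ill-posed problem, numerical range, strong stability.

## 1. Introduction

Let $X$ and $Y$ be real Hilbert spaces and $A:X\to Y$ a bounded operator with adjoint $A^T$. Let $W$ be a bounded, positive, symmetric operator on $Y$ with bounded inverse, and put $(u,v)_W=(u,Wv)$. Given $b\in Y$, consider the problem

$$\text{minimize } \|b-Ax\|_W \text{ over } x\in X. \tag{1.1}$$

Let $H$ be the closure of the range of $A$, and $P$ the $W$-orthogonal projection onto $H$. The infimum in (1.1) is $\|\bar r\|_W$, where $\bar r=(I-P)b$.

Let $B:Y\to X$ be a bounded mapping operator. The CR-WLS(k) algorithm of Zhang and Oyanagi (1990), a form of Orthomin (Vinsome (1976)), starts from $r_0=b-Ax_0$ and computes

$$
\begin{aligned}
p_i&=Br_i-\sum_{\max(0,i-k)\le j<i}\frac{(ABr_i,Ap_j)_W}{(Ap_j,Ap_j)_W}\,p_j,\qquad
\alpha_i=\frac{(r_i,Ap_i)_W}{(Ap_i,Ap_i)_W},\\
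x_{i+1}&=x_i+\alpha_ip_i,\qquad r_{i+1}=r_i-\alpha_iAp_i .
\end{aligned}\tag{1.2}
$$

We allow $0\le k\le\infty$. If $Ap_i=0$, the algorithm stops and all later iterates equal $x_i$. It *converges* if $\|r_i-\bar r\|_W\to0$, that is, if $\{x_i\}$ is a minimizing sequence for (1.1).

For matrices, Zhang and Oyanagi (1990, Theorem 2.2) proved that (1.2) converges for all $b$ and $x_0$ exactly when

(a) $AB(I-P)=0$, and

(b) $(s,ABs)_W\ne0$ for every nonzero $s\in H$.

Under (b) this quadratic form has constant sign. Replacing $B$ by $-B$ leaves the iterates unchanged, so we always take the sign to be positive. We write $C$ for the restriction of $AB$ to $H$, with the $W$-inner product, and $\mathcal F(C)$ for the numerical range of its complexification.

The matrix theory was continued by Zhang *et al.* (2000) and Hayami and Sugihara (2011) for singular systems, and by Hayami *et al.* (2010) for GMRES with a mapping matrix. In Hilbert space, Kammerer and Nashed (1972) treated conjugate gradients without a closed range. Caruso *et al.* (2019) studied when the solution lies in the closed Krylov space, and Blechta (2021) studied linear and strictly monotone convergence of GMRES for invertible operators. For truncated nonsymmetric iterations, the standard guarantee is the estimate of Eisenstat *et al.* (1983); see Drăgănescu and Spinu (2011) on its independence of $k$. That estimate needs $\mathcal F(C)$ to stay away from zero, which is impossible when $A$ is compact and of infinite rank.

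We determine how far the criterion (a), (b) extends beyond this situation. For $k=0$ we find the exact additional condition on $C$. For $1\le k<\infty$ we find the exact additional condition among those given by a convex enclosure of $\mathcal F(C)$. Both results reduce to the theorem of Zhang and Oyanagi for matrices. Together they show that storing directions can destroy convergence. The cases $k=\infty$ and $C$ symmetric follow from standard arguments and are included for completeness.

We shall use the following relations of Eisenstat *et al.* (1983). They follow from (1.2) by induction in any inner product space.

THEOREM 1.1. *Until the algorithm stops,*

$$(Ap_i,Ap_j)_W=(r_i,Ap_j)_W=0,\qquad \max(0,i-k)\le j<i, \tag{1.3a}$$

$$(r_i,Ap_i)_W=(r_i,ABr_i)_W,\qquad \|Ap_i\|_W\le\|ABr_i\|_W, \tag{1.3b}$$

$$\|r_i\|_W^2-\|r_{i+1}\|_W^2=\|r_i-r_{i+1}\|_W^2=\alpha_i(r_i,ABr_i)_W. \tag{1.3c}$$

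Section 2 proves the convergence conditions and ends with the main result, Theorem 2.2. Section 3 applies it to the choice of $B$ and derives a consequence for matrices. Section 4 concludes.

## 2. Necessary and sufficient conditions for convergence

Put $s_i=r_i-\bar r=Pr_i$. We omit the subscript $W$ on $H$. The first theorem adapts the argument of Zhang and Oyanagi.

THEOREM 2.1. *Let $0\le k\le\infty$. Then $s_i\to0$ weakly for all $b$ and $x_0$ if and only if* (a) *and* (b) *hold. In that case the algorithm stops only when $s_i=0$, and otherwise*

$$\|s_i\|^2-\|s_{i+1}\|^2\ge\frac{(s_i,Cs_i)^2}{\|C\|^2\|s_i\|^2}. \tag{2.1}$$

PROOF. Assume (a) and (b). Then $ABr_i=Cs_i$ and $(r_i,Ap_i)_W=(s_i,Cs_i)$, so $Ap_i=0$ forces $s_i=0$. Theorem 1.1 gives (2.1), and hence $(s_i,Cs_i)\to0$. Thus $M^{1/2}s_i\to0$, where $M$ is the symmetric part of $C$. Since $M^{1/2}$ has dense range and $\{s_i\}$ is bounded, $s_i\to0$ weakly.

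Conversely, if $(r_0,ABr_0)_W=0$, then (1.2) never changes $r_0$. Weak convergence for all data therefore requires

$$(s,AB(s+g))_W\ne0\qquad\text{whenever } 0\ne s\in H,\ Pg=0 .$$

Taking $g=0$ gives (b). If $Pg=0$ and $ABg\ne0$, the requirement is violated by $s=ABg$ and a suitable multiple of $g$. This gives (a). □

Two lemmas supply the positive results on convergence in norm.

LEMMA 2.1. *Assume* (a), (b) *and $k=0$. Then $\|s_i\|\to0$ if and only if $\|e^{-tC}s_0\|\to0$ as $t\to\infty$.*

PROOF. The operators $T_t=e^{-tC}$, $t\ge0$, are contractions. Put $d_i=s_i-s_{i+1}=\alpha_iCs_i$, with $\alpha_i=0$ after a stop. Then $\alpha_i\ge0$ and $\sum\|d_i\|^2\le\|s_0\|^2$. The nonincreasing functions $f_i(t)=\|T_ts_i\|^2$ satisfy

$$f_{i+1}(t)=f_i(t)+\alpha_if_i'(t)+\|T_td_i\|^2. \tag{2.2}$$

For fixed $i$, let $t\to\infty$ along a sequence on which $f_i'(t)\to0$. We obtain $f_{i+1}(\infty)\ge f_i(\infty)$. Hence $\|s_i\|^2\ge f_0(\infty)$ for every $i$, which proves necessity.

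Now suppose $T_ts_0\to0$. If $\sum\alpha_i<\infty$, then $s_i$ converges in norm, and the limit is zero by Theorem 2.1. So let $\sum\alpha_i=\infty$. Summing (2.2) gives $-\sum_i\alpha_if_i'(t)\le2\|s_0\|^2$. Integration over $[0,\tau]$ yields

$$\sum_i\alpha_i\bigl(f_i(0)-f_i(\tau)\bigr)\le2\tau\|s_0\|^2 .$$

Therefore $\liminf_i(f_i(0)-f_i(\tau))=0$. Using (2.2) once more, we get for every $j$ and $\tau$

$$\lim_i\|s_i\|^2\le\limsup_i f_i(\tau)\le f_j(\tau)+\sum_{i\ge j}\|d_i\|^2 .$$

The vector $s_j$ is a polynomial in $C$ applied to $s_0$, so $f_j(\tau)\to0$ as $\tau\to\infty$. Let $\tau\to\infty$ and then $j\to\infty$. □

LEMMA 2.2. *Assume* (a) *and* (b). *The algorithm converges if $k=\infty$. If $C$ is symmetric, every $k\ge1$ gives the same iterates as $k=\infty$.*

PROOF. Let $k=\infty$. Before a stop, $Ap_0,\dots,Ap_{i-1}$ are nonzero and orthogonal, so they span the same space as $Cs_0,\dots,C^is_0$. By (1.3a), $\|s_i\|$ is the minimum of $\|\pi(C)s_0\|$ over polynomials $\pi$ of degree at most $i$ with $\pi(0)=1$.

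As $\tau\downarrow0$, the contractions $\tau(\tau+C)^{-1}=I-C(\tau+C)^{-1}$ tend to zero on the range of $C$. That range is dense by (b), so they tend to zero strongly. Also $\|I-\gamma(\tau+C)\|<1$ for small $\gamma>0$, so $(\tau+C)^{-1}$ is a norm limit of polynomials in $C$. Hence $s_i\to0$.

If $C$ is symmetric and $j\le i-2$, then $(Cs_i,Ap_j)=(s_i,CAp_j)=0$. Only the last term of the sum in (1.2) remains. □

The first counterexample concerns $k=0$.

*Example 2.1.* Given $y>0$, let $X=Y$ consist of the real functions in $L^2(\mathbb R)$ whose Fourier transforms are supported in $[-y,y]$. Let $\partial=d/dx$. Let $M$ be multiplication by $e^{-x^2}$, followed by orthogonal projection onto $Y$. Take $A=W=I$ and $B=C=\partial+\delta M$ with $\delta>0$. Then (a) and (b) hold, and

$$\mathcal F(C)\subset[0,\delta]+\mathrm i[-y,y].$$

Fix a nonzero Schwartz function $f\in Y$. Duhamel's formula gives

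$$\|e^{-tC}f-e^{-t\partial}f\|\le\delta\int_0^\infty\|e^{-x^2}f(x-\tau)\|_{L^2(dx)}\,d\tau .$$

The integral is finite and $e^{-t\partial}$ is an isometry. For all small $\delta$, therefore, $\|e^{-tC}f\|\ge\|f\|/2$ for every $t\ge0$. By Lemma 2.1, CR-WLS(0) fails for $r_0=f$.

For $1\le k<\infty$ we prescribe the residuals first and construct the operator afterwards, in the spirit of Greenbaum *et al.* (1996). Fix an integer $\nu\ge1$, and for $t=1,2,\dots$ put

$$c=6\nu+2,\qquad w_t=t^{-c},\qquad m_t=t^{-c-1},\qquad a_t=\frac1t,\qquad \beta_t=\frac1t\Bigl(1-\frac1t\Bigr)^c .$$

Then $\beta_1=0$, $m_t=a_tw_t$, and $m_t=\beta_tw_{t-1}$ for $t\ge2$. For a scalar or vector sequence $y$ define

$$(Ly)_t=a_t(y_t-y_{t+1})+\beta_t(y_t-y_{t-1}).$$

LEMMA 2.3. *Let $1\le k<\infty$ and $W=I$. Suppose that, for all $t\ge1$, the vectors $y_t\in Y$ satisfy $y_t\ne y_{t+1}$, $ABy_t=(Ly)_t$ and*

$$(y_t,\,y_t-y_{t-q})=0,\qquad 1\le q\le\min(k+1,t-1). \tag{2.3}$$

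*If $r_0=y_1$, then $r_i=y_{i+1}$ for all $i$.*

PROOF. Put $d_t=y_t-y_{t+1}$. By (2.3), $(y_{t+1},d_j)=0$ for $\max(1,t-k)\le j\le t$. Subtracting two consecutive relations gives $(d_t,d_j)=0$ for $\max(1,t-k)\le j<t$.

Suppose that $r_{t-1}=y_t$ and $Ap_{j-1}=a_jd_j$ for $j<t$. We have $ABr_{t-1}=a_td_t-\beta_td_{t-1}$. Since $k\ge1$, the orthogonalization in (1.2) removes exactly the second term. Thus $Ap_{t-1}=a_td_t$. As $(y_t,d_t)=\|d_t\|^2$, we get $\alpha_{t-1}=1/a_t$ and $r_t=y_{t+1}$. □

The next lemma gives a sequence that nearly satisfies these relations but does not tend to zero. It is made of wave packets, a familiar source of approximate eigenvectors (see Trefethen and Chapman (2004)). One slowly oscillating family carries the norm. Another $k+1$ families cancel its error in (2.3), and their amplitudes are corrected successively, as in a WKB expansion.

LEMMA 2.4. *Let $1\le k<\infty$ and $0<\theta<1$. There exist a separable real Hilbert space $V$, commuting operators $Z,N$ on $V$ of norm at most one, and vectors $\xi_t,\eta_t\in V$ with the following properties. The operator $Z$ is compact, symmetric, positive and injective, and*

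$$\xi_1=0,\qquad \|\xi_t\|\to1, \tag{2.4a}$$

$$(L\xi)_t=Z(I+\theta N)\xi_t+\theta Z^{\nu+1/2}\eta_t,\qquad \sum_t\|\eta_t\|^2/m_t<\infty, \tag{2.4b}$$

$$\Delta_q(t):=(\xi_t,\,\xi_t-\xi_{t-q})=O(m_t),\qquad 1\le q\le k+1. \tag{2.4c}$$

PROOF. Put $J=26\nu+13$. Choose $n_0$ with $(n_0-1)^5\ge J+3$ and $n_0^{-3}\le\pi/(2k+2)$. We now let $t$ be real. Constants may depend on $k,\nu,\theta$, but not on $t$ or $n$.

*Step 1: orders.* A smooth function $f$ has *order* $\mu$ if, for every $j\ge0$,

$$f^{(j)}(t)=O(t^{-(\mu+4j)/5})\qquad(t\to\infty).$$

A family $(g_n)_{n\ge n_0}$ of smooth functions has *order* $\mu$ if $g_n$ is supported within a bounded distance of $[(n-1)^5,(n+1)^5]$ and $\sup|g_n^{(j)}|=O(n^{-\mu-4j})$ for every $j\ge0$. We write $[\mu]$ for any term of order $\mu$.

Orders add under multiplication. A fixed shift preserves the order, and a first difference raises it by 4. Multiplying a family by $n^5/t-1$ raises its order by 1. The sum over $n$ of a family of order $\mu$ is a function of order $\mu$, because the supports have bounded overlap.

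Choose a smooth real $\chi$, supported in $[-1,1]$, with $\sum_{n\in\mathbb Z}\chi(y-n)^2=1$. The family $\chi_n(t)=\chi(t^{1/5}-n)$ has order 0, and $\sum_{n\ge n_0}\chi_n(t)^2=1$ for large $t$.

*Step 2: packets.* For $n\ge n_0$ take the frequencies

$$\varphi_{0,n}=n^{-3},\qquad \varphi_{l,n}=\varphi_l=\frac{(2l-1)\pi}{2k+2}\quad(1\le l\le k+1).$$

For $\varphi=\varphi_{l,n}$ put $\lambda=2-2\cos\varphi$ and $z=z_{l,n}=\lambda/n^5$. Then $z\le1$, $\lambda^{-1}=O(n^6)$ and $z^{-1}=O(n^{11})$.

Write $g_\pm(t)=g(t\pm1)$ and $\zeta(t)=1-(1-1/t)^c$. The function $\zeta$ has order 5. Direct calculation gives

$$L(ge^{\mathrm i\varphi t})=z(g+Rg)e^{\mathrm i\varphi t},$$

where

$$
\begin{aligned}
Rg=\Bigl(\frac{n^5}{t}-1\Bigr)g+\frac{n^5}{t\lambda}\Bigl\{&\cos\varphi\,(2g-g_+-g_-)-\mathrm i\sin\varphi\,(g_+-g_-)\\
&-\zeta(1-e^{-\mathrm i\varphi})g-\zeta e^{-\mathrm i\varphi}(g-g_-)\Bigr\}.
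\end{aligned}
$$

Since $|\sin\varphi|\le|1-e^{-\mathrm i\varphi}|=\lambda^{1/2}$, the five terms raise the order of a family by at least $1,2,1,2,3$, respectively. Thus $R$ raises it by 1.

Let $u_0(t)=(1+10t^{-1/10})^{1/2}$, which has order 0. Let $u_1,\dots,u_{k+1}$ be smooth real functions on $[1,\infty)$ of order $11/4$, to be chosen in Step 4. For $0\le j\le J$ define

$$g_{l,n,j}=(\theta^{-1}R)^j(u_l\chi_n),\qquad \psi_{l,n,j}(t)=g_{l,n,j}(t)e^{\mathrm i\varphi_{l,n}t}.$$

These functions vanish for $t<3$. The order of $g_{l,n,j}$ is that of $u_l$ plus $j$, and

$$L\psi_{l,n,j}=z_{l,n}(\psi_{l,n,j}+\theta\psi_{l,n,j+1}),\qquad 0\le j<J. \tag{2.5}$$

Let $V=\bigoplus_{l,n}\mathbb C^J$, with the real part of the usual inner product. On the block $(l,n)$ put

$$Z=z_{l,n}I,\qquad N(y_0,\dots,y_{J-1})=(y_1,\dots,y_{J-1},0),$$

$$\xi_t=(\psi_{l,n,j}(t))_{0\le j<J},\qquad \eta_t=\bigl(0,\dots,0,\;z_{l,n}^{1/2-\nu}\psi_{l,n,J}(t)\bigr).$$

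The identity in (2.4b) is (2.5). The series in (2.4b) converges because

$$\|\eta_t\|^2=O(t^{(22\nu-2J)/5})=O(t^{-c-3}).$$

Moreover $\|\xi_t\|^2=u_0(t)^2+[2]$, which gives (2.4a).

*Step 3: the defects.* We have $\Delta_q=\sum_{l=0}^{k+1}\Delta_{q,l}$, where

$$\Delta_{q,l}(t)=\sum_{n}\sum_{j<J}\operatorname{Re}\Bigl\{\overline{g_{l,n,j}(t)}\,\bigl(g_{l,n,j}(t)-e^{-\mathrm iq\varphi_{l,n}}g_{l,n,j}(t-q)\bigr)\Bigr\}. \tag{2.6}$$

For $l=0$, write each summand as

$$\tfrac12\bigl(|g(t)|^2-|g(t-q)|^2\bigr)+\tfrac12\bigl|g(t)-e^{-\mathrm iq/n^3}g(t-q)\bigr|^2 .$$

The last term has order 6. Also $\sum_{n,\,j<J}|g_{0,n,j}|^2=u_0^2+[2]$. Taking the difference of this expression at $t$ and $t-q$, we obtain

$$\Delta_{q,0}=-\tfrac q2\,t^{-11/10}+[6]. \tag{2.7}$$

For $l\ge1$, formula (2.6) reads $\Delta_{q,l}=Q_{q,l}(u_l,u_l)$. Here the real bilinear map $Q_{q,l}(u,v)$ uses the amplitude $u$ in the first factor and $v$ in the second. If $u,v$ have orders $\mu,\mu'$, then

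$$Q_{q,l}(u,v)=(1-\cos q\varphi_l)\,uv+[\mu+\mu'+2]. \tag{2.8}$$

Indeed, the terms with $j\ge1$ have order $\mu+\mu'+2$. In the term $j=0$, removing the shift causes an error of order $\mu+\mu'+4$.

*Step 4: cancellation.* Recall Fejér's identity

$$\frac{1-\cos q\varphi}{1-\cos\varphi}=q+2\sum_{j=1}^{q-1}(q-j)\cos j\varphi .$$

The right side is a polynomial in $\cos\varphi$ of exact degree $q-1$. The numbers $\cos\varphi_l$ are distinct and different from 1. Hence the matrix $(1-\cos q\varphi_l)_{q,l=1}^{k+1}$ is invertible.

Furthermore, $\sum_l\cos j\varphi_l=0$ for $1\le j\le k$. The amplitudes

$$u_l^0(t)=\{2(k+1)(1-\cos\varphi_l)\}^{-1/2}\,t^{-11/20}$$

therefore satisfy $\sum_{l\ge1}(1-\cos q\varphi_l)(u_l^0)^2=\frac q2t^{-11/10}$. By (2.7) and (2.8), the choice $u_l=u_l^0$ makes every $\Delta_q$ of order 6.

Suppose now that every $u_l-u_l^0$ has order $13/4$ and every $\Delta_q$ has order $\kappa\ge6$. Define smooth real functions $f_l$ on $[1,\infty)$ by the linear system

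$$2\sum_{l=1}^{k+1}(1-\cos q\varphi_l)\,u_l^0f_l=-\Delta_q,\qquad 1\le q\le k+1 .$$

They have order $\kappa-11/4\ge13/4$. By (2.8), replacing $u_l$ by $u_l+f_l$ turns $\Delta_q$ into

$$\sum_{l=1}^{k+1}(1-\cos q\varphi_l)\{2(u_l-u_l^0)f_l+f_l^2\}+[\kappa+2],$$

which has order $\kappa+1/2$. After finitely many such corrections the order is $5(c+1)$. This proves (2.4c). □

We now absorb the remaining errors and obtain an exact run of the algorithm.

*Example 2.2.* Let $1\le k<\infty$, $\nu\ge1$ and $0<\varepsilon<1$. We construct a compact $A$, an operator $D$ with $\|D-I\|\le\varepsilon$, and a vector $b$ in the range of $(AB)^\nu$, where $B=DA^T$ and $W=I$. Conditions (a) and (b) will hold, but for $x_0=0$ we shall have

$$\lim_i\|r_i\|>0=\|\bar r\|,\qquad \|x_i\|\to\infty .$$

*The recurrence.* Apply Lemma 2.4 with $\theta=\varepsilon/3$. Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$, and put

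$$Ke_t=\sqrt{a_t}\,e_t-\sqrt{\beta_{t+1}}\,e_{t+1},\qquad h_t=\sum_{j\ge t}\sqrt{w_j}\,e_j .$$

The operator $K$ is compact. It is injective because it is lower bidiagonal with nonzero diagonal. The relations between $a_t,\beta_t,w_t,m_t$ give

$$Kh_t=\sqrt{m_t}\,e_t,\qquad K^TKh_t=(Lh)_t,\qquad (h_t,h_t-h_j)=0\quad(j\le t). \tag{2.9}$$

Let $\delta>0$. By (2.4b), $Ue_t=\delta\eta_t/\sqrt{m_t}$ defines a Hilbert–Schmidt operator $U:\ell^2\to V$. Take $\delta$ so small that $\|U\|\le1$. On $X=Y=\ell^2\oplus V$ define

$$\Phi=K\oplus Z^{1/2},\qquad S(f,g)=(0,\,Ng+Z^\nu Uf),\qquad C_0=\Phi^T(I+\theta S)\Phi .$$

Then $\|S\|\le2$ and

$$C_0(f,g)=\bigl(K^TKf,\ Z(I+\theta N)g+\theta Z^{\nu+1/2}UKf\bigr). \tag{2.10}$$

By (2.4b) and (2.9), the vectors $v_t=(h_t,\delta\xi_t)$ satisfy $C_0v_t=(Lv)_t$.

*The orthogonality.* Let $E$ be the symmetric band matrix with entries

$$E_{t,t-q}=E_{t-q,t}=\frac{\Delta_q(t)}{\sqrt{m_tm_{t-q}}},\qquad 1\le q\le\min(k+1,t-1),$$

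and zeros elsewhere. By (2.4c), it is bounded on $\ell^2$. Extend it by zero on $V$, and put

$$G=I+\delta^2\Phi^TE\Phi,\qquad D=(I+\delta^2E\Phi\Phi^T)(I+\theta S).$$

Neither $E$ nor $\Phi$ depends on $\delta$. For small $\delta$, therefore, $G\ge I/2$ and $\|D-I\|\le3\theta=\varepsilon$. We have $GC_0=\Phi^TD\Phi$ and

$$(Gv_t,v_j)=(h_t,h_j)+\delta^2(\xi_t,\xi_j)+\delta^2\sqrt{m_tm_j}\,E_{tj}.$$

Consequently $(Gv_t,v_t)\to\delta^2$, and for $1\le q\le\min(k+1,t-1)$,

$$(Gv_t,v_t-v_{t-q})=\delta^2\Delta_q(t)-\delta^2\Delta_q(t)=0 .$$

*The least squares problem.* Set

$$A=G^{-1/2}\Phi^T,\qquad B=DA^T,\qquad y_t=G^{1/2}v_t,\qquad b=y_1 .$$

The operator $A$ is compact and $A^T$ is injective. Thus $P=I$, which gives (a) and $\bar r=0$. Condition (b) follows from $(s,ABs)\ge(1-\varepsilon)\|A^Ts\|^2$.

Since $AB=G^{1/2}C_0G^{-1/2}$ and $h_t\neq h_{t+1}$, Lemma 2.3 applies. Hence $\|r_i\|\to\delta>0$. If $\{x_i\}$ had a bounded subsequence, compactness of $A$ would give a norm convergent subsequence of $\{r_i\}$. Its limit would be zero by Theorem 2.1, a contradiction. So $\|x_i\|\to\infty$.

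*The right-hand side.* It remains to show that $v_1=(h_1,0)$ lies in the range of $C_0^\nu$. Define

$$\sigma^{(0)}_t=1,\qquad \sigma^{(j+1)}_t=\sum_{t'\le t}\frac1{m_{t'}}\sum_{t''\ge t'}w_{t''}\sigma^{(j)}_{t''}\qquad(0\le j<\nu).$$

By induction the inner sums converge and $\sigma_t^{(j)}=O(t^{3j})$. Since $c=6\nu+2$, the sequences $f^{(j)}_t=\sqrt{w_t}\,\sigma^{(j)}_t$ belong to $\ell^2$ for $j\le\nu$. We have $f^{(0)}=h_1$ and

$$(Kf^{(j+1)})_t=m_t^{-1/2}\sum_{t'\ge t}w_{t'}\sigma_{t'}^{(j)},\qquad (K^Tf)_t=\frac{\sqrt{m_t}\,f_t-\sqrt{m_{t+1}}\,f_{t+1}}{\sqrt{w_t}} .$$

Thus $K^TKf^{(j+1)}=f^{(j)}$. Next put $g^{(0)}=0$ and

$$g^{(j+1)}=(I+\theta N)^{-1}\bigl(Z^{-1}g^{(j)}-\theta Z^{\nu-1/2}UKf^{(j+1)}\bigr).$$

Since $N$ commutes with $Z$, induction shows that $g^{(j)}$ lies in the range of $Z^{\nu-j}$. The definition therefore makes sense for $j<\nu$. By (2.10), $C_0(f^{(j+1)},g^{(j+1)})=(f^{(j)},g^{(j)})$. This completes the example.

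Call $\Omega\subset\mathbb C$ an *enclosure* if it is compact, convex and symmetric about the real axis, lies in the closed right half-plane, and contains a positive number. Under (b), the closure of $\mathcal F(C)$ is an enclosure whenever $A\ne0$. We say that $\Omega$ *guarantees convergence* of CR-WLS(k) if the algorithm converges for all $b$ and $x_0$ in every problem satisfying (a), (b) and $\mathcal F(C)\subset\Omega$. We can now state the main result.

THEOREM 2.2. *For every $k$, conditions* (a) *and* (b) *are necessary for convergence for all $b$ and $x_0$. For $k=\infty$ they are sufficient. For finite $k$ the following hold.*

(i) CR-WLS(0) *converges for all $b$ and $x_0$ if and only if* (a), (b) *and*

(c) $\|e^{-tC}s\|\to0$ *as $t\to\infty$, for every $s\in H$,*

*are satisfied.*

(ii) *An enclosure guarantees convergence of* CR-WLS(0) *if and only if it contains no nonzero point of the imaginary axis.*

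(iii) *Let $1\le k<\infty$. An enclosure $\Omega$ guarantees convergence of* CR-WLS(k) *if and only if*

$$0\notin\Omega\qquad\text{or}\qquad\Omega\subset\mathbb R .$$

*This equivalence remains true if one considers only compact $A$, $W=I$, $x_0=0$ and $b$ in the range of $(AB)^\nu$, for any fixed integer $\nu\ge1$.*

PROOF. The opening assertions and (i) follow from Theorem 2.1 and Lemmas 2.1 and 2.2.

(ii) We use the theorem of Arendt and Batty (1988) and Lyubich and Vũ (1988). It states that a bounded $C_0$-semigroup tends strongly to zero if the spectrum of its generator meets the imaginary axis in a countable set and the adjoint of the generator has no eigenvalue on that axis. By (b), the adjoint of the complexification of $C$ has no such eigenvalue. The spectrum of $C$ lies in $\overline{\mathcal F(C)}\subset\Omega$. So (c) holds if $\Omega\cap\mathrm i\mathbb R\subset\{0\}$.

Otherwise $\Omega$ contains points $\pm2\mathrm iy$ and $2x$ with $x,y>0$. It then contains $[0,x]+\mathrm i[-y,y]$, and Example 2.1 applies.

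(iii) If $0\notin\Omega$, then symmetry, convexity and compactness give $\min\operatorname{Re}\Omega>0$, and (2.1) yields linear convergence. If $\Omega\subset\mathbb R$, then $C$ is symmetric and Lemma 2.2 applies.

In the remaining case, $\Omega$ contains a triangle with vertices $0$ and $x\pm\mathrm iy$, where $x,y>0$. In Example 2.2, every point of $\mathcal F(C)$ has the form $\rho(1+\omega)$ with $0\le\rho\le\|A\|^2$ and $|\omega|\le\varepsilon$. Choose $\varepsilon/(1-\varepsilon)\le y/x$. Multiply $A$ and $B$ by a positive constant so that $2\|A\|^2\le x$. This does not change the residuals, and it places $\mathcal F(C)$ in the triangle. □

For matrices, (b) implies both (c) and $0\notin\overline{\mathcal F(C)}$. Theorem 2.2 therefore contains the theorem of Zhang and Oyanagi for every $k$.

## 3. Discussion of the choice of the mapping operator B

Zhang and Oyanagi proposed mappings built from $A^T$ and a matrix $D$ with positive definite symmetric part. With the weight included, consider

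$$B=DA^TW,\qquad (x,Dx)\ge\gamma\|x\|^2\quad(\gamma>0), \tag{3.1}$$

where $D$ is bounded. Conditions (a) and (b) hold, because $A^TW(I-P)=0$ and $A^TW$ is injective on $H$. The numerical range of $C$ lies in the sector $|\operatorname{Im}z|\le(\|D\|/\gamma)\operatorname{Re}z$.

By Theorem 2.2, the choice (3.1) always converges for $k=0$ and $k=\infty$. It converges for every $k$ if $D$ is symmetric. It also does so if $A$ has closed range, since $A^TW$ is then bounded below on $H$. Without a closed range, no tolerance on the asymmetry of $D$ is safe for all $A$.

THEOREM 3.1. *For every $0<\varepsilon<1$ there are a compact $A$ and an operator $D$ with $\|D-I\|\le\varepsilon$ such that, for $W=I$, $B=DA^T$ and $x_0=0$,* CR-WLS(k) *converges for all $b$ in the range of $A$ if and only if $k=0$ or $k=\infty$.*

PROOF. Take $A_k,D_k$ from Example 2.2 for $k=1,2,\dots$, scaled so that $\|A_k\|\le1/k$. Put $A=\bigoplus A_k$ and $D=\bigoplus D_k$. The $k$-th summand contains a right-hand side for which CR-WLS(k) fails. The cases $k=0,\infty$ were settled above. □

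There is also a consequence for matrices. Suppose that $W=I$, $\|A\|\le1$, $b=A\bar x$, $\|\bar x\|\le1$ and $x_0=0$. For $D=I$ and $k\ge1$ one has the classical bound

$$\|r_i\|\le\frac1{2i+1},$$

whatever the dimension or condition number. It follows from the minimum property in the proof of Lemma 2.2, using the polynomial

$$\pi(\sigma^2)=\frac{\sin((2i+1)\arcsin\sigma)}{(2i+1)\sigma}.$$

On any neighbourhood of $D=I$, there is no such uniform bound tending to zero, however slowly.

THEOREM 3.2. *Let $1\le k<\infty$ and $0<\varepsilon<1$. There is $\delta_0>0$ such that, for every $i$, one can find square matrices $A,D$ and a vector $\bar x$ with*

$$\|A\|\le1,\qquad\|\bar x\|\le1,\qquad\|D-I\|\le\varepsilon,$$

*for which* CR-WLS(k) *with $W=I$, $B=DA^T$, $b=A\bar x$ and $x_0=0$ gives $\|r_i\|\ge\delta_0$.*

PROOF. Scale Example 2.2 so that $\|A\|\le1$ and $b=A\bar x$ with $\|\bar x\|\le1$. Put $2\delta_0=\lim_j\|r_j\|$. Let $\Pi_n$ be orthogonal projections of finite rank tending strongly to $I$. On the range of $\Pi_n$ take

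$$A_n=\Pi_nA\Pi_n,\qquad D_n=\Pi_nD\Pi_n,\qquad \bar x_n=\Pi_n\bar x .$$

These obey the stated bounds. Since $A$ is compact, $A_nD_nA_n^T=A_nDA_n^T\to ADA^T$ in norm, and $A_n\bar x_n\to b$. No denominator in (1.2) vanishes in Example 2.2, so $r_i$ depends continuously on $(AB,b)$ there. Any sufficiently large $n$ will do. □

## 4. Conclusion

In Hilbert space, conditions (a) and (b) characterize weak convergence of the residuals for every $k$. Convergence in norm needs nothing more when $k=\infty$, and needs exactly strong stability of $e^{-tC}$ when $k=0$. For $1\le k<\infty$, uniform definiteness and symmetry are the only guarantees that an enclosure of the numerical range can give, even for compact operators and consistent data.

The last statement is a criterion for classes of operators. We have not characterized the individual nonsymmetric operators with $0\in\overline{\mathcal F(C)}$ for which a given finite $k\ge1$ converges.

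## REFERENCES

Arendt, W. and Batty, C. J. K. (1988). Tauberian theorems and stability of one-parameter semigroups, *Trans. Amer. Math. Soc.*, **306**, 837–852.

Blechta, J. (2021). Stability of linear GMRES convergence with respect to compact perturbations, *SIAM J. Matrix Anal. Appl.*, **42**, 436–447.

Caruso, N., Michelangeli, A. and Novati, P. (2019). On Krylov solutions to infinite-dimensional inverse linear problems, *Calcolo*, **56**, 32.

Drăgănescu, A. and Spinu, F. (2011). Sharp estimates for the convergence rate of Orthomin(k) for a class of linear systems, arXiv:1109.2669.

Eisenstat, S. C., Elman, H. C. and Schultz, M. H. (1983). Variational iterative methods for nonsymmetric systems of linear equations, *SIAM J. Numer. Anal.*, **20**, 345–357.

Greenbaum, A., Pták, V. and Strakoš, Z. (1996). Any nonincreasing convergence curve is possible for GMRES, *SIAM J. Matrix Anal. Appl.*, **17**, 465–469.

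Hayami, K. and Sugihara, M. (2011). A geometric view of Krylov subspace methods on singular systems, *Numer. Linear Algebra Appl.*, **18**, 449–469.

Hayami, K., Yin, J.-F. and Ito, T. (2010). GMRES methods for least squares problems, *SIAM J. Matrix Anal. Appl.*, **31**, 2400–2430.

Kammerer, W. J. and Nashed, M. Z. (1972). On the convergence of the conjugate gradient method for singular linear operator equations, *SIAM J. Numer. Anal.*, **9**, 165–181.

Lyubich, Yu. I. and Vũ, Q. P. (1988). Asymptotic stability of linear differential equations in Banach spaces, *Studia Math.*, **88**, 37–42.

Trefethen, L. N. and Chapman, S. J. (2004). Wave packet pseudomodes of twisted Toeplitz matrices, *Comm. Pure Appl. Math.*, **57**, 1233–1264.

Vinsome, P. K. W. (1976). Orthomin, an iterative method for solving sparse sets of simultaneous linear equations, *Fourth Symposium on Reservoir Simulation*, Society of Petroleum Engineers of AIME, 149–159.

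Zhang, S. L. and Oyanagi, Y. (1990). A necessary and sufficient convergence condition of Orthomin(k) methods for least squares problem with weight, *Ann. Inst. Statist. Math.*, **42**, 805–811.

Zhang, S. L., Oyanagi, Y. and Sugihara, M. (2000). Necessary and sufficient conditions for the convergence of Orthomin(k) on singular and inconsistent linear systems, *Numer. Math.*, **87**, 391–405.
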